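\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\osc}{osc}

\title{On the Best Attainable Power of Robust Tests\\ under Contamination at Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Basu and Pardo (2015) studied the level and power of the $S$-divergence tests when a proportion $\epsilon/\sqrt n$ of the data is moved to one point. We determine the best that any test can do when the outliers may occupy $k_n$ unknown cells of a grid with cell volume $v_n$. For rounded data this means $k_n$ contamination points. We assume a regular continuous model, a specified contiguous alternative, $v_n\to0$ and $nv_n\to\infty$. When $k_n\sqrt{v_n}\to\rho$, we obtain the exact limit of the maximin power, in terms of a projection in a space of entire functions. The limit equals the Neyman--Pearson bound at $\rho=0$, and for every finite $\rho$ it strictly exceeds the bound of Huber-Carol and Rieder for arbitrary contamination. If the score times the square root of the density is bounded, the unavoidable loss as $\rho\to0$ is of order $\rho\sqrt{\log(1/\rho)}$, and we find its exact constant. Clipping the cell frequencies misses this constant by the factor $\sqrt{\pi/2}$.
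\end{abstract}

\section{Introduction}

A robust test should keep its level, and as much of its power as possible, when a few observations do not follow the model. Tests built on the minimum density power divergence estimator of Basu et al.\ (1998) are a convenient way to pursue this aim; see Basu et al.\ (2013). Ghosh et al.\ (2015) embedded them in the family of $S$-divergence tests (SDT). They derived the limiting level and power of the SDT under contamination of size $\epsilon/\sqrt n$ at a point $y$. When the estimator has bounded influence, the level is stable to first order in $\epsilon$ and the power influence function is bounded, at some cost in power at the model. It is natural to ask how far this can be improved.

For arbitrary contamination of size $\epsilon/\sqrt n$ the answer is classical. Huber-Carol (1970) and Rieder (1978) showed that a test based on a clipped score is asymptotically maximin. Other optimality results hold within given classes of procedures, such as bounded influence tests (Heritier and Ronchetti, 1994) or minimum divergence estimators (Roy et al., 2026). For a sample average, no contamination causes more bias than the worst point mass, and this is why one point is usually thought to be enough. A general test, however, can notice that too many observations share a value. The classical bound therefore does not apply to point contamination, and the number of contamination points begins to matter.

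We study this dependence. Let $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be densities on $\mathbb R^d$, and consider
\begin{equation}\label{hyp}
H_0:\theta=\theta_0\qquad\mbox{against}\qquad H_{1,n}:\theta=\theta_n=\theta_0+\Delta/\sqrt n .
\end{equation}
Write $f$, $F$ and $u$ for the density, distribution and score at $\theta_0$, and assume that $s=\Delta^Tu\sqrt f$ is not zero in $L^2(\mathbb R^d)$. The outliers may occupy $k_n$ cells of a grid with cell volume $v_n$. Throughout we assume conditions (C1)--(C3) of the Appendix: the model is regular, $v_n\to0$ and $nv_n\to\infty$.

We prove two results. First, if $k_n\sqrt{v_n}\to\rho$, the largest power that a level $\alpha$ test can guarantee tends to $\Phi(D(\rho)-z_\alpha)$. Here $z_\alpha=\Phi^{-1}(1-\alpha)$, and $D(\rho)$ is a distance defined in (\ref{D}). Second, if $s$ is bounded, then for each fixed $\epsilon>0$,
\begin{equation}\label{main}
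\|s\|^2-D(\rho)^2\ \sim\ \frac4{\sqrt\pi}\,\osc(s)\,\rho\sqrt{\log(1/\rho)}\qquad(\rho\to0),
\end{equation}
where $\osc$ denotes the essential supremum minus the essential infimum.

The closest earlier work is on estimating the sum of a sparse vector of normal means (Cai and Low, 2004; Collier et al., 2017). The critical sparsity there is the square root of the dimension, which is the source of our scale $k_n\asymp v_n^{-1/2}$. Lev et al.\ (2015) found a related transition in the recovery of measures of small Hausdorff dimension from white noise. These papers give rates and thresholds. We are concerned with the exact value inside the critical window, and to our knowledge both that value and the constant in (\ref{main}) are new.

Several of our tools are borrowed. Product priors and the associated inner product $e^{\omega\omega'}-1$ come from Ingster and Suslina (2003). Projecting a score on a set of contamination directions follows Rieder (2000). Hermite expansions, duality and the maximum principle have been used in functional estimation by Cai and Low (2011) and Polyanskiy and Wu (2019).

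Section 2 introduces the test statistics and derives their distribution under contamination. Section 3 finds the maximin power, and Section 4 proves (\ref{main}). Section 5 compares the results with the SDT for a normal mean, and Section 6 concludes.

\section{General Test Statistics based on Cell Frequencies}

Partition $\mathbb R^d$ into a grid of cubes $C_j$, with centres $x_j$ and volume $v=v_n$. Fix $0<\epsilon<\infty$ and $0<\alpha<1$. Let $\mathcal N_n$ be the set of nonnegative measures $\nu$ that have total mass $|\nu|\le\epsilon$ and are concentrated on at most $k_n$ cells. The $n$ observations are independent, with law
\[
F_{\theta,\nu}=\Big(1-\frac{|\nu|}{\sqrt n}\Big)F_\theta+\frac{\nu}{\sqrt n},
\qquad \theta=\theta_0+\frac{\delta\Delta}{\sqrt n},\quad\delta\in\{0,1\}.
\]
Ghosh et al.\ (2015) take $\nu$ to be a point mass. The maximin power, over all randomized tests $\phi$, is
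\[
P_n^*=\sup\Big\{\inf_{\nu\in\mathcal N_n}E_{\theta_n,\nu}\phi\ :\ \sup_{\nu\in\mathcal N_n}E_{\theta_0,\nu}\phi\le\alpha\Big\}.
\]
Our bound on $P_n^*$ holds for tests that see the exact observations, while the tests that attain it use only the cell frequencies. The results are therefore the same for data rounded to the grid.

It is convenient to let the sample size be Poisson with mean $n'=n\pm n^{2/3}$. With probability tending to one, a Poisson sample with the smaller mean can be extracted from $n$ observations, and $n$ observations can be extracted from a Poisson sample with the larger mean. This probability does not depend on $(\theta,\nu)$. So it suffices to construct tests in the first case and to bound the power in the second, and we use Poisson samples in the proofs.

The frequencies $N_j$ of the cells are then independent. Let $E_0$ refer to the uncontaminated null hypothesis, and put
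\[
m_j=n'F(C_j),\qquad Z_j=(N_j-m_j)/\sqrt{m_j}.
\]
We use $Z_j$ only on compact subsets of the open set $\mathcal X$ in (C2), on which $f$ is positive and continuous. There $m_j\sim nvf(x_j)\to\infty$ uniformly. We first record the effect of the uncontaminated part of $F_{\theta,\nu}$.

\begin{lemma}\label{shift}
Let $e_n\to e\in[0,\epsilon]$, and put
\[
\mu_j=n'(1-e_n/\sqrt n)F_\theta(C_j),\qquad y_j=(\mu_j-m_j)/\sqrt{m_j}.
\]
On each compact subset of $\mathcal X$ we have $\max_j|y_j|\to0$, and the step function equal to $y_j/\sqrt v$ on $C_j$ converges in $L^1$ to $\tau=\delta s-e\sqrt f$.
\end{lemma}

\begin{proof}
By (C1), $r_n=\sqrt n(\sqrt{f_\theta}-\sqrt f)\to\delta s/2$ in $L^2$. Hence $q_n=\sqrt n(f_\theta-f)=2r_n\sqrt f+r_n^2/\sqrt n$ tends to $\delta s\sqrt f$ in $L^1$. With $p_j=F(C_j)$,
\[
y_j=\sqrt{\frac{n'}{np_j}}\Big\{\Big(1-\frac{e_n}{\sqrt n}\Big)\int_{C_j}q_n-e_np_j\Big\}.
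\]
Now $p_j^{-1/2}|\int_{C_j}q_n|\le2(\int_{C_j}r_n^2)^{1/2}+(np_j)^{-1/2}\int r_n^2$. This tends to zero uniformly, because $r_n^2$ converges in $L^1$. The second claim holds because $p_j\sim vf(x_j)$, and averaging over cells is a contraction of $L^1$ that converges strongly to the identity.
\end{proof}

Contamination moves the mean of $Z_j$ by some amount $\omega\ge0$. A statistic $g(Z_j)$ responds through the function $h(\omega)=Eg(Z+\omega)$, where $Z$ is standard normal. Such functions form the space of Bargmann (1961). Let $\mathbb F$ consist of the entire functions $h(z)=\sum_{r\ge1}c_rz^r$ with real coefficients and
\[
\|h\|^2=\sum_r r!\,c_r^2=\frac1\pi\int_{\mathbb C}|h(z)|^2e^{-|z|^2}\,dA(z)<\infty,
\]
where $dA$ is area measure. Put $K_\omega(z)=e^{\omega z}-1$. The series and the Cauchy--Schwarz inequality give
\begin{equation}\label{rk}
\langle h,K_\omega\rangle=h(\omega),\qquad\langle h,z\rangle=h'(0),\qquad|h(z)|\le\|h\|e^{|z|^2/2}.
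\end{equation}
The $r$-th Hermite polynomial has mean $\omega^r$ at $Z+\omega$. So if $g(Z)$ has mean zero and finite variance, then $h\in\mathbb F$ and $\|h\|^2=Eg(Z)^2$.

Let $\mathbb H=L^2(\mathcal X,dx;\mathbb F)$, with elements written $G(x,z)$. Define
\[
G_\Delta(x,z)=s(x)z,\qquad \iota(x,z)=\sqrt{f(x)}\,z .
\]
Then $\|\iota\|=1$, $G_\Delta\perp\iota$ and $\|G_\Delta\|=\|s\|$.

Call $G$ \emph{elementary} if it vanishes for $x$ outside finitely many disjoint cubes with closures in $\mathcal X$, and on each of these cubes equals a fixed function $P(z)e^{-cz^2}$. Here $P$ is a real polynomial with $P(0)=0$, and $0<c<1/2$. Taking Fourier transforms shows that $G(x,\omega)=Eg(x,Z+\omega)$, where $g(x,\cdot)$ is again a polynomial times a decaying Gaussian. Our test statistic is
\[
T_n(G)=\sqrt v\sum_j\big\{g(x_j,Z_j)-E_0\,g(x_j,Z_j)\big\}.
\]
Here and in the next theorem, sums run over the $O(1/v)$ cells with $G(x_j,\cdot)\ne0$.

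\begin{theorem}\label{clt}
Let $G$ be elementary and let $k_n\sqrt{v_n}$ be bounded. For any sequence $\nu=\nu_n\in\mathcal N_n$, put $\omega_j=\nu(C_j)/\sqrt{vf(x_j)}$. Then, under $F_{\theta,\nu}$,
\[
T_n(G)-\big\langle G,\ \delta G_\Delta-|\nu|\iota\big\rangle-\sqrt v\sum_jG(x_j,\omega_j)\ \mathop{\longrightarrow}^{\mathcal D}\ N(0,\|G\|^2).
\]
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $e_n=|\nu_n|$ converges. Let $G_{nj}(y)$ be the mean of $g(x_j,Z_j)-E_0g(x_j,Z_j)$ when $N_j$ has mean $m_j+y\sqrt{m_j}$. We claim that, uniformly in $j$,
\begin{equation}\label{unif}
\sup_{y\ge-1}|G_{nj}(y)-G(x_j,y)|\to0,\qquad\sup_{|y|\le1}|G_{nj}'(y)-\partial_zG(x_j,y)|\to0 .
\end{equation}
Along a sequence on which $y$ has a finite limit $y_0$, $Z_j$ converges in law to $Z+y_0$. If $y\to\infty$, then $Z_j\to\infty$ in probability, since it has mean $y$ and variance $1+y/\sqrt{m_j}$. Only finitely many functions $g(x_j,\cdot)$ occur, and they are continuous and vanish at infinity. This proves the first part of (\ref{unif}). The second follows in the same way from the identity
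\[
G_{nj}'(y)=\sqrt{m_j}\,E\{g(x_j,Z_j+m_j^{-1/2})-g(x_j,Z_j)\}.
\]

Under $F_{\theta,\nu}$ the mean of $Z_j$ is $y_j+\omega_j(1+o(1))$, uniformly in $j$. At most $k_n=O(v^{-1/2})$ of the $\omega_j$ are nonzero, and $G(x,\cdot)$ vanishes at $0$ and at infinity. Hence (\ref{unif}) gives
\[
ET_n(G)=\sqrt v\sum_jG_{nj}(y_j)+\sqrt v\sum_jG(x_j,\omega_j)+o(1).
\]
By the mean value theorem, (\ref{unif}) and Lemma \ref{shift}, the first term tends to $\int\partial_zG(x,0)\tau(x)\,dx=\langle G,\delta G_\Delta-e\iota\rangle$.

The contaminated cells contribute $O(k_nv)=o(1)$ to the variance. The other cells contribute $v\sum_j\|G(x_j,\cdot)\|^2+o(1)$, which tends to $\|G\|^2$. The summands are independent and of size $O(\sqrt v)$, so Lindeberg's theorem applies.
\end{proof}

\begin{remark}
A sample average of $\psi$ corresponds formally to $G(x,\omega)=\psi(x)\sqrt{f(x)}\,\omega$, and the last sum in Theorem \ref{clt} then becomes the familiar bias $\int\psi\,d\nu$. Thus $G$ is an influence function with a second argument, which records how heavily a cell is contaminated. It need not be linear in that argument.
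\end{remark}

\section{Maximin Power under Contamination}

\subsection{The Least Favourable Contamination}

For $0<\rho\le\infty$, let $\mathcal K_\rho\subset\mathbb H$ be the convex set of finite sums $\kappa=\sum_lw_l(x)K_{\omega_l}(z)$ such that
\[
\sum_l\int w_l\le\rho,\qquad\sum_l\omega_l\int w_l\sqrt f\le\epsilon .
\]
Here $\omega_l>0$, and each $w_l\ge0$ is continuous with compact support in $\mathcal X$. The first constraint limits the number of contaminated cells, and the second limits their total mass. Let $\Pi$ be the orthogonal projection onto $\iota^\perp$, and define
\begin{equation}\label{D}
D(\rho)=\inf_{\kappa_0,\kappa_1\in\mathcal K_\rho}\|G_\Delta+\Pi\kappa_1-\Pi\kappa_0\|,\qquad D(0)=\|s\| .
\end{equation}
Let $G^*$ be the point of least norm in the closure of $G_\Delta+\Pi\mathcal K_\rho-\Pi\mathcal K_\rho$, so that $\|G^*\|=D(\rho)$. Finally, put
\[
\sigma(G)=\sup_{\kappa\in\mathcal K_\rho}\langle G,\kappa\rangle,\qquad B(G)=\sigma(G)+\sigma(-G).
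\]

\begin{lemma}\label{dual}
\begin{itemize}
\item[(i)] For $G\perp\iota$ we have $\langle G,G_\Delta\rangle-B(G)\le D(\rho)\|G\|$, with equality at $G^*$. Consequently
\begin{equation}\label{var}
\|s\|^2-D(\rho)^2=\min_{G\perp\iota}\big\{\|G-G_\Delta\|^2+2B(G)\big\},
\end{equation}
and $G^*$ is a minimizer.
\item[(ii)] If $0<\rho<\infty$ and $\sigma(G)<\infty$, then $\sigma(G)$ is the minimum of $a\epsilon+b\rho$ over $a,b\ge0$ such that
\begin{equation}\label{env}
G(x,\omega)\le b+a\omega\sqrt{f(x)}\qquad\mbox{for almost all $x$ and all }\omega\ge0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The left side of the inequality in (i) is the infimum of $\langle G,Y\rangle$ over the closed convex set that defines $G^*$. It is therefore at most $\langle G,G^*\rangle$. For $G=G^*$ it equals $\|G^*\|^2$, by the projection theorem. Hence
\[
2\langle G,G_\Delta\rangle-2B(G)-\|G\|^2\le2D(\rho)\|G\|-\|G\|^2\le D(\rho)^2,
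\]
with equality at $G^*$. This is (\ref{var}).

By (\ref{rk}), condition (\ref{env}) implies $\sigma(G)\le a\epsilon+b\rho$. Conversely, as a function of $(\epsilon,\rho)\in(0,\infty)^2$, $\sigma(G)$ is finite, concave, nondecreasing and positively homogeneous. A supergradient $(a,b)$ at the given point is thus nonnegative and satisfies $\sigma(G)=a\epsilon+b\rho$. It also gives $\int w(x)G(x,\omega)\,dx\le\int w\,(b+a\omega\sqrt f)$ for every $w$ and $\omega$ as above. This yields (\ref{env}) for rational $\omega$, and then for all $\omega$ by continuity.
\end{proof}

The function $g$ that corresponds to $G^*$ may be unbounded, so Theorem \ref{clt} does not apply to it. We need an approximation that controls the response on the whole half line as well as the norm.

\begin{lemma}\label{dense}
Let $h\in\mathbb F$ satisfy $-b_--a_-\omega\le h(\omega)\le b_++a_+\omega$ for $\omega\ge0$, with nonnegative constants. For each $\eta>0$ there is a function $\tilde h=P(z)e^{-cz^2}\in\mathbb F$, with $P$ a polynomial and $0<c<1/2$, such that $\|\tilde h-h\|\le\eta$ and $\tilde h$ satisfies the same bounds with $b_\pm+\eta$ in place of $b_\pm$.
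\end{lemma}

\begin{proof}
Put $h_t(z)=h(tz)e^{-cz^2}$. Choose $0<r<1$ with $\|h(r\,\cdot)-h\|<\eta/2$, and fix $r'\in(r,1)$. By (\ref{rk}) and dominated convergence, we can take $c>0$ so small that $r'^2+2c<1$ and $\|h_r-h\|<\eta/2$. The function $h_r$ satisfies the same bounds as $h$ on the half line.

Let $\mathbb B$ be the complex Banach space of entire functions with finite norm $\|\cdot\|+\sup_{\omega\ge0}|\cdot|$. It suffices to show that $h_r$ lies in the closed span $\mathbb B_0$ of the functions $z^me^{-cz^2}$, $m\ge1$. Real coefficients are then obtained by taking real parts.

Apply the Phragm\'en--Lindel\"of theorem to $h(z)e^{\pm iz^2/2}/(1+z)$ in the sector $0\le\pm\arg z\le\pi/4$. This function has order at most two. It is bounded on the real edge by hypothesis, and on the other edge by (\ref{rk}). Hence
\begin{equation}\label{sector}
|h(x+iy)|\le C(1+x)e^{x|y|}\qquad(|y|\le x).
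\end{equation}
Let $U$ be the set of complex $t$ with $|t|<r'$ for which either $|t|<\sqrt c$ or $|\operatorname{Im}t|<\min(\operatorname{Re}t,c/2)$. This set is open and connected, and it contains $0$ and $r$. By (\ref{rk}) and (\ref{sector}), for all $t\in U$,
\[
|h_t(z)|\le Ce^{(r'^2/2+c)|z|^2}\quad(z\in\mathbb C),\qquad|h_t(\omega)|\le C(1+\omega)e^{-c\omega^2/2}\quad(\omega\ge0).
\]
Cauchy's estimates in $t$, with these majorants, show that $t\mapsto h_t$ is analytic from $U$ to $\mathbb B$. Its Taylor coefficients at $t=0$ lie in $\mathbb B_0$. Its image in $\mathbb B/\mathbb B_0$ therefore vanishes near $0$, and hence throughout $U$. In particular $h_r\in\mathbb B_0$.
\end{proof}

\subsection{The Limiting Power}

\begin{theorem}\label{power}
Assume (C1)--(C3), and let $k_n\sqrt{v_n}\to\rho\in(0,\infty)$. Then
\[
P_n^*\longrightarrow\Phi\big(D(\rho)-z_\alpha\big).
\]
\end{theorem}

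\begin{proof}
Write $D=D(\rho)$. We first show that this power can be attained. If $D=0$, the constant test $\phi=\alpha$ attains it. Let $D>0$, and let $(a_\pm,b_\pm)$ be the constants of Lemma \ref{dual}(ii) for $\pm G^*$.

Fix a small $\eta>0$. Choose finitely many small cubes, with closures in $\mathcal X$, on each of which $\sqrt f$ varies by a factor of at most $1+\eta$. Replace $G^*$ by its average on each cube, and by zero elsewhere. For suitable cubes this changes $G^*$ by less than $\eta/2$ in norm. Applying Lemma \ref{dense} on each cube gives an elementary $G$ with $\|G-G^*\|\le\eta$ and
\[
\pm G(x,\omega)\le b_\pm+\eta+(1+\eta)a_\pm\omega\sqrt{f(x)}\qquad(x\in\mathcal X,\ \omega\ge0).
\]
In the notation of Theorem \ref{clt}, every $\nu\in\mathcal N_n$ then satisfies
\[
\pm\sqrt v\sum_jG(x_j,\omega_j)\le(b_\pm+\eta)k_n\sqrt v+(1+\eta)a_\pm\epsilon=\sigma(\pm G^*)+O(\eta)+o(1).
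\]
Also $|\langle G,\iota\rangle|\le\eta$. So the centring of $T_n(G)$ is eventually at most $\sigma(G^*)+O(\eta)$ under the null hypothesis. Under the alternative, by Lemma \ref{dual}(i), it is eventually at least
\[
\langle G^*,G_\Delta\rangle-\sigma(-G^*)-O(\eta)=\sigma(G^*)+D^2-O(\eta).
\]
The limiting standard deviation is $D+O(\eta)$. Reject when $T_n(G)>\sigma(G^*)+Dz_\alpha+\sqrt\eta$. Since Theorem \ref{clt} holds along every sequence $\nu_n$, this test eventually has level at most $\alpha$ over $\mathcal N_n$ and power at least $\Phi(D-z_\alpha)-O(\sqrt\eta)$. Letting $\eta\to0$ gives $\liminf P_n^*\ge\Phi(D-z_\alpha)$.

\medskip
For the converse, fix $\kappa_0,\kappa_1\in(1-\eta)\mathcal K_\rho$. We put a prior on $\nu$ under each hypothesis. For $\delta\in\{0,1\}$ write $\kappa=\kappa_\delta=\sum_lw_lK_{\omega_l}$ and $e=\langle\kappa,\iota\rangle$, and take $\mu_j$, $y_j$, $\tau$ from Lemma \ref{shift} with $e_n=e$. Independently for each $j$, give cell $C_j$ the mark $\omega_l$ with probability $\sqrt v\,w_l(x_j)$, and otherwise leave it unmarked. Let $\nu$ vanish on unmarked cells, and on a cell with mark $\omega$ let
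\[
d\nu=(\sqrt n-e)\,\omega\,m_j^{-1/2}\,dF_\theta .
\]
Such a cell has mass $\omega\sqrt{vf(x_j)}(1+o(1))$. By Chebyshev's inequality, $|\nu|\to e\le(1-\eta)\epsilon$ in probability. Likewise, $\sqrt v$ times the number of marks tends to $\sum_l\int w_l\le(1-\eta)\rho$. Thus $\nu\in\mathcal N_n$ with probability tending to one.

In the intensity $n'F_{\theta,\nu}$, replace the factor $1-|\nu|/\sqrt n$ by $1-e/\sqrt n$. For $|\nu|\le\epsilon$, the squared Hellinger distance between the two intensities is $O((|\nu|-e)^2)$. So the mixture law of the data changes by $o(1)$ in total variation. Call the modified mixture $Q_\delta$. Under it, the intensity $n'(1-e/\sqrt n)f_\theta$ is multiplied by $1+\omega/\sqrt{m_j}$ on each cell with mark $\omega$. The likelihood ratio of $Q_\delta$ to the uncontaminated null law is therefore $\Lambda_n\prod_j(1+U_j)$, where $\Lambda_n$ is the ratio in the absence of marks and
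\begin{align*}
U_j&=\sqrt v\sum_lw_l(x_j)\{R_j(\omega_l)\exp(-\omega_ly_j)-1\},\\
R_j(\omega)&=(1+\omega/\sqrt{m_j})^{N_j}\exp(-\omega\sqrt{m_j}).
\end{align*}

Let $N$ denote the observed point process. The usual expansion under (C1) (van der Vaart, 1998, Theorem 7.2), applied conditionally on the sample size, gives
\[
\log\Lambda_n=V_n-\tfrac12\|\tau\|^2+o_P(1),\qquad V_n=\frac1{\sqrt{n'}}\int\frac\tau{\sqrt f}\,(dN-n'dF).
\]
Next, $E_0R_j(\omega)=1$ and $E_0R_j(\omega)R_j(\omega')=\exp(\omega\omega')$, and the fourth moments of the $R_j(\omega_l)$ are bounded. Since $\max|y_j|\to0$ and only $O(1/v)$ of the $U_j$ are nonzero, we get $\sum E_0U_j^2\to\|\kappa\|^2$ and $\sum E_0U_j^4=O(v)$. Hence $\sum U_j^2\to\|\kappa\|^2$ and $\max|U_j|\to0$ in probability. Put
\[
W_n=\sqrt v\sum_{j,l}w_l(x_j)\{R_j(\omega_l)-1\}.
\]
The difference $\sum U_j-W_n$ has variance $O(\max y_j^2)$. By Lemma \ref{shift}, its mean tends to $-\sum_l\omega_l\int w_l\tau=-\langle\kappa,\tau z\rangle$. Expanding $\log(1+U_j)$, we find that the log likelihood ratio of $Q_\delta$ equals
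\[
V_n+W_n-\tfrac12\|Y_\delta\|^2+o_P(1),\qquad Y_\delta=\tau z+\kappa=\delta G_\Delta+\Pi\kappa_\delta .
\]

Both $V_n$ and $W_n$ are sums of independent terms over cells and satisfy Lindeberg's condition. For $W_n$ this follows from the fourth moments. For $V_n$ it follows in the same way after approximating $\tau/\sqrt f$ in $L^2(F)$ by a bounded function. Moreover,
\[
\operatorname{Cov}_0\big(V_n,R_j(\omega)\big)=\omega\,F(C_j)^{-1/2}\int_{C_j}\tau\sqrt f .
\]
It follows that the variables $V_n+W_n$ for $\delta=0,1$ are jointly asymptotically normal, with covariances $\langle Y_\delta,Y_{\delta'}\rangle$. By Le Cam's third lemma, the log likelihood ratio of $Q_1$ to $Q_0$ tends under $Q_0$ to $N(-\frac12\|Y_1-Y_0\|^2,\|Y_1-Y_0\|^2)$. The Neyman--Pearson lemma now gives
\[
\limsup P_n^*\le\Phi(\|Y_1-Y_0\|-z_\alpha).
\]
Taking the infimum over $\kappa_0$, $\kappa_1$ and $\eta$ completes the proof.
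\end{proof}

The two classical bounds appear at the ends of the range of $\rho$.

\begin{corollary}\label{ends}
Theorem \ref{power} also holds for $\rho=0$ and $\rho=\infty$. The value at infinity is that of Huber-Carol and Rieder, namely
\begin{equation}\label{hcr}
\|s\|^2-D(\infty)^2=\min_{\int\psi\,dF=0}\Big\{\int(\psi-\Delta^Tu)^2dF+2\epsilon\osc(\psi)\Big\}.
\end{equation}
Further, $D(\rho)>D(\infty)$ for every finite $\rho$.
\end{corollary}

\begin{proof}
Let $\mathcal C$ be the set of bounded $c\in L^2(\mathcal X)$ with $c\perp\sqrt f$. It is dense in the orthogonal complement of $\sqrt f$. In (\ref{var}) take $G=c(x)\sin(tz)/t$, with $c\in\mathcal C$ close to $s$ and $t>0$ small. Since $B(G)\le2\rho\|c\|_\infty/t$, we get $D(\rho)\to\|s\|$ as $\rho\to0$. The case $\rho=0$ follows from the monotonicity of $P_n^*$ in $k_n$ and the Neyman--Pearson bound.

For $\rho=\infty$, $\sigma(G)/\epsilon$ is the least $a\ge0$ for which (\ref{env}) holds with $b=0$. Letting $\omega\to0$ shows that passing from $G$ to its linear part $\psi\sqrt f\,z$ cannot increase $\sigma(\pm G)$. Thus $G^*$ is linear in $z$, and (\ref{var}) becomes (\ref{hcr}). The clipped score test guarantees the corresponding power against all contaminations (Rieder, 1978). The converse follows by monotonicity, since $D(\rho)\downarrow D(\infty)$.

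Finally, suppose that $D(\rho)=D(\infty)$ for some $0<\rho<\infty$. The points of least norm for $\rho$ and for $\infty$ then coincide. So $G_\Delta-G^*=q(x)z$, with $q\perp\sqrt f$, is a limit of elements of $\Pi\mathcal K_\rho-\Pi\mathcal K_\rho$. Taking inner products with $c(x)\sin(tz)$ gives $|t\int qc|\le2\rho\|c\|_\infty$ for all $t$ and all $c\in\mathcal C$. Hence $q=0$ and $D(\infty)=\|s\|$. This is impossible, because the minimum in (\ref{hcr}) is positive.
\end{proof}

\begin{remark}\label{two}
The value $D(\rho)$ is the same for $\Delta$ and $-\Delta$. Combining the two tests at level $\alpha/2$ gives a two-sided test of level $\alpha$. Its guaranteed limiting power at $\theta_0\pm\Delta/\sqrt n$ is at least $\Phi(D(\rho)-z_{\alpha/2})$.
\end{remark}

\section{The Exact Cost of Sparse Contamination}

For small $\rho$, formula (\ref{var}) asks for a function that is very close to $z$ in $\mathbb F$ and yet stays low on the half line. The next lemma shows that levelling off at height $t$ costs an error of about $e^{-\pi t^2/8}$ in norm.

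\begin{lemma}\label{key}
\begin{itemize}
\item[(i)] Let $M,t>0$. Suppose that $h$ is entire, that $|h(z)|\le Me^{|z|^2/2-\pi t^2/8}$ on $\mathbb C$, and that $|h(\omega)|\le M(1+\omega)$ for $\omega\ge t$. Then, for $0<\varphi\le\pi/4$,
\[
|h(t\cos\varphi)|\le M(1+t)\exp\{-t^2(2\varphi-\sin2\varphi)/4\}.
\]
\item[(ii)] Let $0<\eta<\pi/8$. For all large $t$ there is $h\in\mathbb F$ with
\[
\|h-z\|\le C_\eta e^{-(\pi/8-\eta)t^2},\qquad-\eta t\le h(\omega)\le(1+\eta)t\quad(\omega\ge0).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $\zeta=\xi+i\varphi$ range over the strip $0\le\varphi\le\pi/4$, on which $\operatorname{Re}\cosh\zeta>0$. Put
\[
H(\zeta)=\frac{h(t\cosh\zeta)}{1+t\cosh\zeta}\,\exp\Big\{\frac{it^2}4(\sinh2\zeta-2\zeta)\Big\}.
\]
The exponential factor has modulus $\exp\{-t^2(\cosh2\xi\,\sin2\varphi-2\varphi)/4\}$. On the edge $\varphi=0$ this is one, so $|H|\le M$ there. On the edge $\varphi=\pi/4$ we have $|t\cosh\zeta|^2/2=t^2\cosh(2\xi)/4$. The factor then cancels the exponential in the bound on $h$ exactly, and again $|H|\le M$.

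Inside the strip, $\log|H|\le Ce^{2|\xi|}$. The Phragm\'en--Lindel\"of theorem for a strip of width $\pi/4$ allows any bound $Ce^{a|\xi|}$ with $a<4$. Hence $|H|\le M$ throughout, and $\zeta=i\varphi$ gives (i).

\medskip
For (ii), consider the following function of $\zeta$, with values in the complexification of $\mathbb F$:
\[
\Psi(\zeta)=e^{-\zeta^2}z\exp\big(\tfrac i2z^2\tanh\zeta\big).
\]
Summing the series gives $\|ze^{wz^2/2}\|^2=(1-|w|^2)^{-3/2}$ for $|w|<1$. Also
\[
1-|\tanh\zeta|^2=\cos(2\operatorname{Im}\zeta)/|\cosh\zeta|^2 .
\]
So $\Psi$ is analytic for $|\operatorname{Im}\zeta|<\pi/4$, with Gaussian decay in each narrower strip. Shifting the contour in its Fourier transform, we obtain
\[
\Psi(\zeta)=\int_{\mathbb R}\widehat\Psi(a)e^{ia\zeta}\,da\quad(\zeta\in\mathbb R),\qquad\|\widehat\Psi(a)\|\le C_\eta e^{-(\pi/4-2\eta)|a|}.
\]

Choose a smooth even function $Q$ with $0\le Q\le1$, equal to one on $[-1,1]$ and to zero outside $[-1-\eta,1+\eta]$. Write $Q(y)=\int q(\xi)e^{i\xi y}d\xi$, where $q$ is a real even Schwartz function. With $A=t^2/2$, define
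\[
h=\int q(\xi)\Psi(\xi/A)\,d\xi=\int Q(a/A)\widehat\Psi(a)\,da .
\]
Since $q$ is real and even, $h$ is real on the real axis, and so $h\in\mathbb F$. Since $\Psi(0)=z$, we have $\|h-z\|\le\int_{|a|>A}\|\widehat\Psi(a)\|\,da$. This gives the bound on the norm.

For $\omega=t\sqrt y$ with $y\ge0$, we have $h(\omega)=t\sqrt y\,Q_A(y)$, where
\[
Q_A(y)=\int q(\xi)e^{-\xi^2/A^2}\exp\{iyA\tanh(\xi/A)\}\,d\xi .
\]
As $A\to\infty$, $Q_A\to Q$ uniformly on bounded sets. For $A\ge1$, one integration by parts gives
\[
|Q_A(y)|\le\frac1y\int\Big|\frac d{d\xi}\big\{q(\xi)e^{-\xi^2/A^2}\cosh^2(\xi/A)\big\}\Big|\,d\xi\le\frac Cy .
\]
Hence $\sup_{y\ge0}\sqrt y\,|Q_A(y)-Q(y)|\to0$. Since $0\le\sqrt y\,Q(y)\le\sqrt{1+\eta}$, the bounds on $h(\omega)$ follow.
\end{proof}

\begin{theorem}\label{sharp}
Assume (C1) and (C2), and suppose that $s=\Delta^Tu\sqrt f$ is bounded. For each fixed $\epsilon>0$,
\[
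\lim_{\rho\to0}\frac{\|s\|^2-D(\rho)^2}{\rho\sqrt{\log(1/\rho)}}=\frac4{\sqrt\pi}\,\osc(s).
\]
\end{theorem}

\begin{proof}
Let $L=\log(1/\rho)$, $s_+=\operatorname{ess\,sup}s$ and $s_-=\operatorname{ess\,sup}(-s)$. Both $s_+$ and $s_-$ are positive, since $\int s\sqrt f=0$, and their sum is $\osc(s)$.

For the upper bound, take $h$ from Lemma \ref{key}(ii) with $t^2=L/(\pi/4-2\eta)$, and let $G=s(x)h(z)$. Then $G\perp\iota$ and $\|G-G_\Delta\|^2=O(\rho)$. Also $\pm G(x,\omega)\le t(s_\pm+\eta\|s\|_\infty)$ for $\omega\ge0$. By (\ref{var}),
\[
\|s\|^2-D(\rho)^2\le2\rho t\{\osc(s)+2\eta\|s\|_\infty\}+O(\rho).
\]
Divide by $\rho\sqrt L$, and let $\rho\to0$ and then $\eta\to0$.

For the lower bound, let $(a_\pm,b_\pm)$ be the constants of Lemma \ref{dual}(ii) for $\pm G^*$. By (\ref{var}) and the upper bound,
\begin{equation}\label{budget}
\|s\|^2-D(\rho)^2=\|G^*-G_\Delta\|^2+2\epsilon(a_++a_-)+2\rho(b_++b_-)=O(\rho\sqrt L).
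\end{equation}
In particular $a_\pm=O(\rho\sqrt L)$ and $b_\pm=O(\sqrt L)$. Fix a set of positive measure, inside a compact subset of $\mathcal X$, on which $s>s_+-\eta$. By (\ref{budget}), it contains a point $x$, depending on $\rho$, at which both bounds (\ref{env}) hold and
\[
h(z)=G^*(x,z)-s(x)z\qquad\mbox{satisfies}\qquad\|h\|^2=O(\rho\sqrt L).
\]
Put $t=2\sqrt{L/\pi}$, so that $e^{-\pi t^2/8}=\sqrt\rho$. By (\ref{rk}) and (\ref{env}), Lemma \ref{key}(i) applies with $M=O(\sqrt L)$. Thus $h(t\cos\varphi)\to0$ for each fixed $\varphi\in(0,\pi/4]$, and
\[
b_+\ge G^*(x,t\cos\varphi)-a_+t\sqrt{f(x)}\ge(s_+-\eta)\,t\cos\varphi-o(1).
\]
Since $\eta$ and $\varphi$ are arbitrary, $b_+\ge(s_+-o(1))t$. In the same way $b_-\ge(s_--o(1))t$. Substituting in (\ref{budget}) completes the proof.
\end{proof}

\begin{remark}
The obvious remedy for overfull cells is to clip each $Z_j$ at $\pm t$. The response then has height $t$, and its squared distance from $z$ is $E(|Z|-t)_+^2=e^{-t^2/2+o(t^2)}$. In (\ref{var}) the best choice is $t^2\sim2L$, whereas the optimal height has $t^2\sim(4/\pi)L$. The loss from clipping is therefore too large by the factor $\sqrt{\pi/2}$.

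In the other direction, the pointwise bound in (\ref{rk}) alone gives only $t^2\ge(1-o(1))L$. The same factor of two separates the squared threshold from the squared spike height in the upper and lower bounds of Collier et al.\ (2017, Sections 2 and 7.2). In our problem neither argument is sharp.
\end{remark}

\section{An Illustration: Testing a Normal Mean with Known Variance}

Let $f_\theta$ be the $N(\theta,1)$ density, with $\theta_0=0$ and $\alpha=0.05$. We take $\Delta=\sqrt{10}$, as in Ghosh et al.\ (2015), and $\epsilon=1.3$.

Consider first the SDT based on the estimator with tuning parameter $\beta$. By Theorem 3.1 of that paper, its limit under contamination at $y$ is a multiple of $W^2$, where $W\sim N(\delta\Delta+\epsilon\,IF(y),\upsilon_\beta)$ and
\[
IF(y)=(1+\beta)^{3/2}ye^{-\beta y^2/2},\qquad\upsilon_\beta=\frac{(1+\beta)^3}{(1+2\beta)^{3/2}} .
\]
For every $\beta\ge0$ we have $\sup_yIF(y)^2/\upsilon_\beta>1.91$ and $\sup_yIF(y)>1.57$. The first inequality shows that one contamination point can raise the limiting level above $0.43$. By the second, some $y$ has $\epsilon\,IF(y)=\Delta/2$. The null hypothesis contaminated at $y$ and the alternative contaminated at $-y$ then give the same limit. So no tuning parameters and no critical value give the SDT a guaranteed limiting power above its worst limiting level.

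The classical theory offers no more here. Since $\Delta\int u_+dF=\Delta/\sqrt{2\pi}<\epsilon$, the minimum in (\ref{hcr}) is attained at $\psi=0$, and $D(\infty)=0$.

In contrast, suppose that $k_n=o(v_n^{-1/2})$, which includes a single point. By Corollary \ref{ends} and Remark \ref{two}, a two-sided test keeps its level and has guaranteed limiting power at least $\Phi(\sqrt{10}-1.96)>0.88$. The likelihood ratio test has power $0.89$ on pure data.

For finite $\rho$, the limiting maximin power always exceeds $\alpha$, by Corollary \ref{ends}. To get a numerical bound, note that $s(x)=\Delta(2\pi)^{-1/4}xe^{-x^2/4}$ has its extremes at $x=\pm\sqrt2$, and that $\osc(s)<1.084\,\Delta$. Lemma \ref{dual}(i), with $G=s(x)\sin z$, gives
\[
D(\rho)\ge\frac{\Delta-1.084\,\rho}{\sqrt{\sinh1}}\qquad\mbox{for every }\epsilon .
\]
At $\rho=1$ this exceeds $1.91$, so the limiting maximin power for (\ref{hyp}) exceeds $0.60$. For a sense of scale, ten contamination points in data recorded to two decimals have $k_n\sqrt{v_n}=1$. For small $\rho$, Theorem \ref{sharp} gives
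\[
\Delta-D(\rho)\ \sim\ \frac{4\sqrt2}{(2\pi)^{1/4}\sqrt{\pi e}}\,\rho\sqrt{\log(1/\rho)}\ \approx\ 1.22\,\rho\sqrt{\log(1/\rho)} .
\]

\section{Concluding Remarks}

For finely recorded data, the effect of point contamination on the SDT comes from the asymptotic linearity of its estimator, and a suitable test avoids it. A loss becomes unavoidable when the number of contamination points reaches the order $v_n^{-1/2}$. Theorem \ref{power} gives this loss exactly, and Theorem \ref{sharp} gives its leading term for small $\rho$.

The results are asymptotic, and (\ref{main}) lets $n\to\infty$ before $\rho\to0$. The exact maximin value is for a specified alternative $\Delta$. For two-sided testing, the limiting maximin power lies between $\Phi(D(\rho)-z_{\alpha/2})$ and $\Phi(D(\rho)-z_\alpha)$, and we have not determined it. We have also not treated composite null hypotheses, or grids so fine that $nv_n$ stays bounded.

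\appendix
\section{Conditions for the Asymptotic Results}

\begin{itemize}
\item[(C1)] The point $\theta_0$ is interior to $\Theta$, and the Lebesgue densities $f_\theta$ are differentiable in quadratic mean there:
\[
\int\Big(\sqrt{f_{\theta_0+t}}-\sqrt f-\tfrac12t^Tu\sqrt f\Big)^2=o(|t|^2).
\]
\item[(C2)] The density $f$ is positive and continuous on an open set $\mathcal X$ with $F(\mathcal X)=1$.
\item[(C3)] The cell volumes satisfy $v_n\to0$ and $nv_n\to\infty$.
\end{itemize}
Condition (C1) implies $\int u\,dF=0$ and $\|s\|^2=\Delta^TI(\theta_0)\Delta<\infty$, where $I$ is the Fisher information. Conditions (C1) and (C2), and the boundedness of $s$, hold for example in the normal location and scale model and in the exponential scale model.

\section*{References}
\begin{description}\small
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Communications on Pure and Applied Mathematics} 14, 187--214.
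\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\item Basu, A., Mandal, A., Martin, N. and Pardo, L. (2013). Testing statistical hypotheses based on the density power divergence. \emph{Annals of the Institute of Statistical Mathematics} 65, 319--348.
\item Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} 32, 552--576.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45, 923--958. Section numbers refer to arXiv:1502.00665.
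\item Ghosh, A., Basu, A. and Pardo, L. (2015). On the robustness of a divergence based test of simple statistical hypotheses. \emph{Journal of Statistical Planning and Inference} 161, 91--108. Theorem numbers refer to arXiv:1404.5126.
\item Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \emph{Journal of the American Statistical Association} 89, 897--904.
\item Huber-Carol, C. (1970). \emph{\'Etude asymptotique de tests robustes}. Ph.D. thesis, ETH Zurich.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Lev, N., Peled, R. and Peres, Y. (2015). Separating signal from noise. \emph{Proceedings of the London Mathematical Society} 110, 883--931.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
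\item Rieder, H. (1978). A robust asymptotic testing model. \emph{Annals of Statistics} 6, 1080--1094.
\item Rieder, H. (2000). Neighborhoods as nuisance parameters? Robustness vs.\ semiparametrics. Manuscript, available as arXiv:1412.1711.
\item Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
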